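\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[top=2.4cm,bottom=3.2cm,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{defi}{Definition}
\newcommand{\Ro}{\mathcal R_0}
\newcommand{\e}{\mathrm e}

\title{\LARGE\bf Identifiability of the SIR model with quarantine\\ when transmission is an unknown function of the quarantine size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the SIQR model whose transmission coefficient is an unknown positive, locally Lipschitz function of the quarantine size $Q$. One outbreak, started with an empty quarantine, is observed without noise through $Q$ and its inflow. The unknowns are the constant parameters, the hidden states, and the function on the range of $Q$. As long as $\dot Q>0$, a continuum of epidemics fits the data. Once $Q$ has started to fall at most two do, and if it rises again only one does, even when the population size is unknown. If this size is known, $\Ro>1$ and the initial number of infected is below an explicit bound, a long enough record determines the epidemic among those whose quarantine rate is at most the recovery rate. This threshold cannot be raised: we construct different epidemics whose records coincide for all time.
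\end{abstract}

\section{Introduction}

An epidemic curve can bend because susceptibles run out or because contacts change. Identifiability results for compartmental models usually separate the two effects by prescribing the incidence up to a few constants \cite{Evans,Primer,Kubik}. For the SIQR model of \cite{Hethcote}, observed through the size $Q$ of the quarantine and the flow into it, Hamelin, Iggidr, Rapaport, Sallet and Souza \cite{HIRSS} prove identifiability and observability for the incidences $\beta SI/(N-Q)$ and $\beta SI/N$, by two separate computations. Their two models differ only in the way transmission depends on $Q$. Since $Q$ is a published figure, to which individuals and authorities react, many other dependences are plausible. We ask here what can be identified when this dependence is not specified at all.

Feedback from the state of an epidemic to its transmission is classical \cite{Capasso,Weitz}. Numerical studies with parametric feedbacks report that neglecting it biases the estimates \cite{Pant} and that it is poorly estimated from early data \cite{Osi}. At the other extreme, a transmission rate that is a free function of time can absorb changes in the other parameters \cite{Hadeler,Pollicott}. The closest theoretical works that we know are recent. Loman, Browning and Baker extend differential algebra to unknown functions in the dynamics \cite{LBB1} or in the observation \cite{LBB2}, and the latter paper treats an SIR model. The method there regards the output and its lower derivatives as independent quantities, which requires varying the initial condition. Alsammani and Martcheva \cite[\S 11.2]{AM} consider data on one trajectory, and show that they may leave $\Ro$ undetermined when transmission is an unknown function of the state.

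We also work with one trajectory. The answer depends on how many times $Q$ passes through the same value. One passage leaves a continuum of epidemics, two leave at most two, and a second rise, which forces a third passage, leaves one (Propositions \ref{p1}, \ref{p2} and \ref{p4}). For a known population size, $\Ro>1$ and a moderate seed, the twofold ambiguity is eventually removed by the condition that the quarantine rate does not exceed the recovery rate (Proposition \ref{p5}). This condition was introduced in \cite{HIRSS} to select a root in an approximate observer. Here it is a sharp threshold (Proposition \ref{p6}).

\section{The model}

We consider the system
\begin{equation}\label{model}
\left\{\begin{array}{lll}
\dot S&=&-b(Q)\,SI\\
\dot I&=&b(Q)\,SI-(\rho+\alpha)I\\
\dot Q&=&\alpha I-\rho Q\\
\dot R&=&\rho I+\rho Q
\end{array}\right.
\qquad (S,I,Q,R)(0)=(N-\varepsilon,\varepsilon,0,0),
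\end{equation}
with quarantine rate $\alpha>0$, recovery rate $\rho>0$ and seed $\varepsilon\in(0,N)$. The \emph{response} $b$ is any positive, locally Lipschitz function on $[0,N)$. The models of \cite{HIRSS} correspond to $b(Q)=\beta/(N-Q)$ and $b(Q)=\beta/N$. We call $(\alpha,\rho,N,\varepsilon,b)$ an \emph{epidemic} and put
\[
\gamma:=\rho+\alpha,\qquad \Ro:=Nb(0)/\gamma .
\]
Along a solution, $S$ and $I$ are positive and $\dot S<0$. From $\dot S+\dot I=-\gamma I$ we get $Q(t)\le\alpha\int_0^tI<\alpha N/\gamma$, so the solution is global. Since $I$ is integrable and has a bounded derivative, $I$ and then $Q$ tend to $0$.

The choice of $b$ matters even in a large population. For differentiable $b$,
\[
\frac{d^2}{dt^2}\log I=b(Q)S\left(\frac{b'(Q)}{b(Q)}\dot Q-b(Q)I\right).
\]
When $b=\beta/(N-Q)$, the bracket equals $(\dot Q-\beta I)/(N-Q)$. The term due to the response and the term due to depletion thus have the same order in $N$.

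\section{The identification problem}

As in \cite{HIRSS}, the measured quantities are $y:=\alpha I$ and $Q$. We call $(y,Q)$ the \emph{record}. It carries no information about $b$ at levels that $Q$ has not reached, which leads to the following definition.

\begin{defi}
Two epidemics with the same record on $[0,T]$ are regarded as equal if they have the same $\alpha,\rho,N,\varepsilon$ and their responses agree on $Q([0,T])$. Otherwise they are \emph{twins} on $[0,T]$.
\end{defi}

The absence of a twin means that the parameters, the response and the states are all determined. A tilde will mark the quantities attached to a second epidemic.

The record determines
\[
\rho=\frac{y-\dot Q}{Q}\quad(t>0),\qquad v:=\frac{\dot y}{y},\qquad C(t):=\int_0^ty .
\]
With $x:=\alpha S$ and $P:=\alpha/b$, the first two equations of \eqref{model} read
\begin{equation}\label{basic}
x=\alpha N-\gamma C-y=P(Q)(v+\gamma).
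\end{equation}
Hence the record and the two numbers $\alpha,N$ determine the epidemic.

Conversely, let $y>0$ be of class $\mathcal C^1$, and let $\dot Q=y-\rho Q$ with $Q(0)=0$. Suppose that \eqref{basic} holds with $x>0$ and with $P$ positive and Lipschitz on the range of $Q$. Then $S=x/\alpha$ and $I=y/\alpha$ solve \eqref{model} with $\varepsilon=y(0)/\alpha$ and $b=\alpha/P$, extended by a constant beyond that range.

Note that $Q$ is constant on no interval. On such an interval we would have $y=\rho Q$ and $v=0$, and $S$ would be constant by \eqref{basic}.

We eliminate $b$ by comparing two dates at which it has the same argument, a device known in semiparametric statistics as pairwise differencing \cite{Ahn}. Call $(s,t)$ a \emph{pair} if $s<t$ and $Q(s)=Q(t)$. Writing times as subscripts, we have $v_s>v_t$ by \eqref{basic}. Put
\begin{equation}\label{Lw}
L:=\frac{C_t-C_s}{v_s-v_t}>0,\qquad w:=\frac{y_t-y_s}{C_t-C_s},\qquad
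\Phi_{s,t}(\lambda):=L(\lambda+w)(\lambda+v_\tau)+\lambda C_\tau+y_\tau ,
\end{equation}
where $\tau\in\{s,t\}$. By the definition of $L$ and $w$, both choices of $\tau$ give the same quadratic polynomial. It depends on the record only.

\begin{lem}\label{lem}
For every pair, $P(Q_s)=L(w+\gamma)$ and $\Phi_{s,t}(\gamma)=\alpha N$.
\end{lem}

\begin{proof}
The two expressions in \eqref{basic} give $x_s-x_t=(C_t-C_s)(\gamma+w)=P(Q_s)(v_s-v_t)$, which is the first equality. Inserting it in \eqref{basic} gives the second.
\end{proof}

If the record contains a pair, twins therefore have $\gamma\ne\tilde\gamma$. For such twins we put
\[
\sigma:=\gamma+\tilde\gamma,\qquad G:=\gamma\tilde\gamma,\qquad p(\lambda):=(\lambda+\gamma)(\lambda+\tilde\gamma).
\]
Let $m\lambda-n$ be the affine function equal to $\alpha N$ at $\gamma$ and to $\tilde\alpha\tilde N$ at $\tilde\gamma$. By Lemma \ref{lem}, $\Phi_{s,t}(\lambda)=m\lambda-n+L(\lambda-\gamma)(\lambda-\tilde\gamma)$. Comparing coefficients, we find that at both dates of every pair
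\begin{equation}\label{twin}
m-C=L(v+w+\sigma),\qquad y+n=L(G-vw).
\end{equation}
When $\tilde N=N$, one has $m=N$ and $n=\rho N$.

\section{Analysis of the first wave}

\begin{prop}\label{p1}
If $\dot Q>0$ on $[0,T]$, then every $\tilde\alpha$ in an open half-line containing $[\alpha,\infty)$ is the quarantine rate of an epidemic with the same $N$ and the same record on $[0,T]$.
\end{prop}

\begin{proof}
Put $\tilde x=x+(\tilde\alpha-\alpha)(N-C)$. The inequalities $\tilde x>0$ and $v+\tilde\gamma>0$ on $[0,T]$ hold for $\tilde\alpha=\alpha$. They are open conditions, and they persist when $\tilde\alpha$ increases because $C<N$. As $t\mapsto Q(t)$ has a Lipschitz inverse, the formula $\tilde P(Q(t))=\tilde x(t)/(v(t)+\tilde\gamma)$ defines a positive Lipschitz function, and \eqref{basic} holds.
\end{proof}

This continuum disappears as soon as the peak of $Q$ has passed.

\begin{prop}\label{p2}
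If $Q$ is not monotone on $[0,T]$, then at most two epidemics have this record on $[0,T]$, whether or not $N$ is known.
\end{prop}

\begin{proof}
Suppose that there are three. Their values of $\gamma$ are distinct, so Lemma \ref{lem} prescribes $\Phi_{s,t}$ at three points. Hence $\Phi_{s,t}(\lambda)=L\lambda^2+c_1\lambda+c_0$, with $L,c_1,c_0$ independent of the pair. By \eqref{Lw}, at both dates of every pair,
\[
c_1-C=L(v+w),\qquad c_0-y=Lvw .
\]
At these dates the continuous function $\psi:=2Lv-c_1+C$ equals $L(v-w)$, and therefore
\begin{equation}\label{psi}
\psi^2=(c_1-C)^2-4L(c_0-y).
\end{equation}

Fix a pair $(s,t)$. Every date of $[s,t]$ at which $Q$ differs from its maximum and its minimum over $[s,t]$ belongs to a pair. Such dates are dense, so \eqref{psi} holds on all of $[s,t]$.

Take $C$ as the independent variable. Since $dy/dC=v$, the right-hand side of \eqref{psi} has derivative $2\psi$. Thus $d\psi/dC=1$ wherever $\psi\neq0$. The function $\psi$ can then cross no nonzero value downwards, so it is nondecreasing. This contradicts $\psi_s-\psi_t=L(v_s-v_t)>0$.
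\end{proof}

When $N$ is known, the second epidemic is exceptional.

\begin{prop}\label{p3}
Fix $\alpha,\rho,N,\varepsilon$ and $T$. The responses for which $Q$ is not monotone on $[0,T]$ and there is a twin with the same $N$ form a nowhere dense set, for the topology of locally uniform convergence.
\end{prop}

\begin{proof}
Put $X=N-C$. The polynomial $\Phi_{s,t}(\lambda)-(\lambda-\rho)N$ has the root $\gamma$ and a second root
\[
\gamma_{s,t}=\frac{X_tv_s-X_sv_t}{C_t-C_s}-w-\gamma .
\]
If there is a twin with the same $N$, then $\gamma_{s,t}=\tilde\gamma$ for all pairs. Call a pair in $(0,T)$ regular if $\dot Q\ne0$ at both dates. Let $\mathcal O$ be the set of responses having two regular pairs with different values of $\gamma_{s,t}$. It is open, because $Q,\dot Q,y,v$ depend continuously on $b$, uniformly on $[0,T]$. The set in the statement is disjoint from $\mathcal O$. We show that it lies in the closure of $\mathcal O$, hence in its boundary, which is nowhere dense.

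Let $b$ belong to that set. By Sard's theorem, there are regular pairs $(s,t)$ and $(s',t')$ whose levels $q\ne q'$ are regular values of $Q$ on $[0,T]$. Add to $b$ a tent function of small height $\delta>0$ centred at $q$, and let its width tend to $0$. The level $q$ is crossed finitely many times and transversally, and the equation for $Q$ is unchanged. So the time spent in the support of the tent tends to $0$, and the perturbed solution converges uniformly to the original one.

The second root at level $q'$ then tends to $\tilde\gamma$. At level $q$, the value of $v$ is increased by $\delta S$ in the limit, so the second root tends to
\[
\tilde\gamma+\delta\,\frac{X_tS_s-X_sS_t}{C_t-C_s}.
\]
By \eqref{basic} and \eqref{twin}, at the dates $s$ and $t$,
\[
\frac{\alpha S}{X}=\frac{P(q)}{L}\,\frac{v+\gamma}{(v+\gamma)+(w+\tilde\gamma)} .
\]
This expression is strictly increasing in $v$, because $w+\tilde\gamma=\tilde P(q)/L>0$. Hence $X_tS_s>X_sS_t$, and the perturbed response is in $\mathcal O$ for small widths.
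\end{proof}

\section{Analysis of a second wave}

\begin{prop}\label{p4}
If $\dot Q(t_1)<0<\dot Q(t_2)$ for some $t_1<t_2\le T$, then the epidemic has no twin on $[0,T]$, whether or not $N$ is known.
\end{prop}

\begin{proof}
Recall that $Q(0)=0$ and that $Q>0$ afterwards. A regular value of $Q$ slightly above $\min_{[t_1,t_2]}Q$ is thus crossed upwards, then downwards, then upwards again. The three crossing dates extend as $\mathcal C^1$ functions of the level on an open interval $J$.

Suppose that there is a twin. By Lemma \ref{lem}, $L=(\tilde P-P)/(\tilde\gamma-\gamma)$ and $w=P/L-\gamma$ depend only on the level, and not on which two dates form the pair. By \eqref{Lw}, $w$ is $\mathcal C^1$ on $J$. It does not vanish, because $y=\rho Q+\dot Q$ takes different values at an upward and at a downward crossing. From \eqref{twin},
\begin{equation}\label{Lp}
w\,(m-C)+y+n=L\,p(w).
\end{equation}
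Since $p(w)=P\tilde P/L^2>0$, the function $L$ is also $\mathcal C^1$ on $J$.

Let a prime denote $d/dQ$, and put $u=\dot Q$ and $\xi=v-w$. We differentiate \eqref{Lp} in time near one of the crossings and use \eqref{twin}. This gives $\xi y=u\,[L'p(w)-Lw'\xi]$. Moreover $y=u+\rho Q$, and by \eqref{twin}
\[
u=u_0-Lw\xi,\qquad u_0:=L(G-w^2)-n-\rho Q .
\]
Consequently
\[
(u_0-Lw\xi)\,\bigl[L'p(w)-(1+Lw')\xi\bigr]=\rho Q\,\xi .
\]
At a given level, this equation has degree at most two in $\xi$. The three crossings supply three distinct roots, so it is an identity in $\xi$. Its coefficients give in turn
\begin{equation}\label{three}
Lw'=-1,\qquad -LL'w\,p(w)=\rho Q,\qquad u_0=0\qquad\text{on }J.
\end{equation}

We show that these relations are incompatible. Introduce the polynomials
\[
H(w)=G-w^2,\qquad E(w)=w(2w-\rho)p(w).
\]
Differentiating $u_0=0$ gives $L'H=\rho-2w$. The second relation of \eqref{three}, multiplied by $H$, then becomes $\rho QH=LE$. Its derivative is
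\[
\rho H+2w\,\frac{\rho Q}{L}=L'E-\frac{dE}{dw}.
\]
We multiply by $H$ and substitute $\rho QH/L=E$ and $L'H=\rho-2w$:
\[
\rho H^2+H\,\frac{dE}{dw}+(4w-\rho)E=0 .
\]
As $w'\neq0$, this polynomial in $w$ vanishes on an interval, hence identically. But at $w=\sqrt G>\rho$ we have $H=0$ and $(4w-\rho)E>0$, a contradiction.
\end{proof}

Second waves do occur in \eqref{model}, through the mechanism described in \cite{Weitz}. Take $b=\beta(Q)/N$, with $\beta$ smooth, positive and strictly decreasing, $\beta(\bar Q)=\gamma$ and $-4\bar Q\beta'(\bar Q)>\rho$. As $N\to\infty$ with $\varepsilon$ fixed, $(I,Q)$ converges on bounded time intervals to a solution of $\dot I=(\beta(Q)-\gamma)I$, $\dot Q=\alpha I-\rho Q$. The positive equilibrium $(\bar I,\bar Q)$ of this system is a focus. It attracts the solution, as the Lyapunov function $\alpha(I-\bar I\log I)+\int_{\bar Q}^Q(\gamma-\beta)$ shows. Hence $Q$ falls and rises again when $N$ is large.

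\section{Parameter estimation}

From now on $N$ is known. By Lemma \ref{lem}, each pair provides the equation
\begin{equation}\label{quad}
\alpha^2-\Sigma\alpha+\Pi=0,\qquad
\Sigma:=\frac{N-C_s}{L}-v_s-w-2\rho,\qquad
\Pi:=(\rho+w)(\rho+v_s)+\frac{\rho C_s+y_s}{L}.
\end{equation}
Two pairs with $\Sigma\neq\Sigma'$ give $\alpha=(\Pi-\Pi')/(\Sigma-\Sigma')$. The remaining unknowns follow from
\begin{equation}\label{rest}
\varepsilon=\frac{y(0)}\alpha,\qquad I=\frac y\alpha,\qquad S=N-\frac{\gamma C+y}{\alpha},\qquad b(Q)=\frac{v+\gamma}{S}.
\end{equation}
These formulas use first derivatives of the record only.

It may happen that all pairs give the same equation. To select the root for every response, we use the two hypotheses of \cite{HIRSS}, adding to the first an explicit bound on the seed.

\begin{assum}\label{a1}
$\Ro>1$ and $\varepsilon<N\,(1-1/\Ro)^2$.
\end{assum}

\begin{assum}\label{a2}
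$\alpha\le\rho$.
\end{assum}

\begin{prop}\label{p5}
Under Assumption \ref{a1}, there is a pair $(s,t)$ with $\Pi>\rho^2$, and any twin on $[0,t]$ with the same $N$ satisfies $\alpha\tilde\alpha>\rho^2$. If Assumption \ref{a2} also holds, no such twin satisfies $\tilde\alpha\le\rho$, and every pair with $\Pi>\rho^2$ gives
\begin{equation}\label{root}
\alpha=\tfrac12\bigl(\Sigma-\sqrt{\Sigma^2-4\Pi}\bigr).
\end{equation}
\end{prop}

\begin{proof}
As $t\to\infty$, $v$ tends to $v_\infty=b(0)S_\infty-\gamma$, and $v_\infty\le0$ because $I\to0$. Since $Q\to0$ and $\dot Q(0)>0$, there are pairs with $s\to0$ and $t\to\infty$. Put $\kappa=y(0)/C_\infty$. Along these pairs, $w\to-\kappa$ and $1/L\to(v_0-v_\infty)/C_\infty$, so that
\begin{equation}\label{limit}
\Pi\longrightarrow\rho^2+\rho\,(v_0-\kappa)-\kappa v_\infty .
\end{equation}
This limit holds for every epidemic.

From $v_\infty\le0$ we get $S_\infty\le N/\Ro$, hence $\gamma C_\infty=\alpha(N-S_\infty)\ge\alpha N(1-1/\Ro)$. Also $v_0=\gamma\,(\Ro(1-\varepsilon/N)-1)$. Under Assumption \ref{a1}, it follows that
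\[
v_0-\kappa\ \ge\ \gamma\left(\Ro-1-\frac{\varepsilon}{N}\,\frac{\Ro^2}{\Ro-1}\right)>0 .
\]
So the limit \eqref{limit} exceeds $\rho^2$. The rate $\tilde\alpha$ of a twin with the same $N$ is the other root $\Pi/\alpha$ of \eqref{quad}. If $\alpha\le\rho$ and $\Pi>\rho^2$, this root exceeds $\rho$, and $\alpha$ is the smaller one.
\end{proof}

The inequality $\Pi>\rho^2$ is read on the data, so one knows when the record is long enough. For the values $\alpha=0.07$, $Nb(0)=0.4$, $\rho=0.1$ used in \cite{HIRSS}, Assumption \ref{a1} allows any seed up to $0.33\,N$. For a small seed, \eqref{limit} shows that the second root approaches a value close to $0.47$, whatever the response.

\section{Two epidemics with the same record}

We now show that the bound in Proposition \ref{p2} is attained, even when $N$ is known and the outbreak is observed to its end.

\begin{prop}\label{p6}
Let $N,\rho>0$ and $0<\alpha<\tilde\alpha$ satisfy
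\begin{equation}\label{cond}
\alpha\tilde\alpha>\rho^2,\qquad (\tilde\alpha-\alpha)\,\e^{\alpha/\rho}<\tilde\alpha+\rho .
\end{equation}
For every small enough $\eta>0$ there are Lipschitz responses $b,\tilde b$, depending on $\eta$, such that the epidemics $(\alpha,\rho,N,\eta/\alpha,b)$ and $(\tilde\alpha,\rho,N,\eta/\tilde\alpha,\tilde b)$ have the same record on $[0,\infty)$. Both satisfy Assumption \ref{a1}, and as $\eta\to0$,
\[
\Ro\to\frac{\alpha(\rho+\tilde\alpha)}{\rho(\rho+\alpha)},\qquad
\tilde{\mathcal R}_0\to\frac{\tilde\alpha(\rho+\alpha)}{\rho(\rho+\tilde\alpha)} .
\]
\end{prop}

Conditions \eqref{cond} hold for $\alpha=\rho$ and every $\tilde\alpha\in(\rho,2\rho]$. Uniqueness in Proposition \ref{p5} therefore fails if the bound $\rho$ on the quarantine rates is replaced by any larger number. For $\tilde\alpha=2\rho$, one epidemic has at all times twice as many undetected infected as the other, and the reproduction numbers are close to $3/2$ and $4/3$.

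\begin{proof}
We read \eqref{twin} as a differential equation that builds the rising phase (index $1$) and the falling phase (index $2$) together, starting from the peak of $Q$. The initial condition is then reached by topological shooting with two parameters; see \cite{HM} for this classical method. Put $\Delta=\tilde\alpha-\alpha$.

\medskip\noindent\emph{Step 1: a vector field.}
For $(L,w,v_1,v_2,Q)$ with $L,Q>0$ and $w<0$, and for $i=1,2$, define
\[
X_i=L(v_i+w+\sigma),\quad C_i=N-X_i,\quad y_i=L(G-v_iw)-\rho N,\quad u_i=y_i-\rho Q,\quad \xi_i=v_i-w,
\]
as well as $P=L(w+\gamma)$ and $\tilde P=L(w+\tilde\gamma)$. Then
\begin{gather}
X_1-X_2=L(v_1-v_2),\qquad y_1-y_2=-w(X_1-X_2),\qquad wX_i+y_i+\rho N=Lp(w),\label{id1}\\
x_i:=\gamma X_i-y_i-\rho N=P(v_i+\gamma),\qquad
\tilde x_i:=\tilde\gamma X_i-y_i-\rho N=\tilde P(v_i+\tilde\gamma).\label{id2}
\end{gather}
A prime now denotes the derivative in an auxiliary time. With $\theta=p(w)/(\rho Qw)$, consider the smooth system
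\begin{equation}\label{field}
L'=L\xi_1\xi_2,\quad v_1'=-\xi_2\,p(v_1),\quad v_2'=-\xi_1\,p(v_2),\quad
w'=p(w)\xi_2+\frac{\theta y_1u_2}{L},\quad Q'=-\theta u_1u_2 .
\end{equation}
It is symmetric in the two indices, because $y_1u_2-y_2u_1=\rho QLw(\xi_1-\xi_2)$. The identity $p(v_i)-p(w)=\xi_i(v_i+w+\sigma)$ gives
\[
X_1'=\theta y_1u_2,\qquad X_2'=\theta y_2u_1 .
\]
Differentiating the last identity of \eqref{id1} then gives $y_i'=-v_iX_i'$. In the times $t_1,t_2$ defined by $t_1'=-\theta u_2$ and $t_2'=-\theta u_1$, we thus have
\begin{equation}\label{real}
\frac{dC_i}{dt_i}=y_i,\qquad \frac{dy_i}{dt_i}=v_iy_i,\qquad \frac{dQ}{dt_i}=y_i-\rho Q .
\end{equation}
We work in the open set
\[
\mathcal U=\{L>0,\ \ -\gamma<v_2<w<v_1,\ \ 0<y_2<\rho Q<y_1\}.
\]
There $w<0$ by \eqref{id1}, and $\theta<0$. Hence $v_1,X_1,t_2$ strictly increase, and $L,Q,v_2,X_2,t_1$ strictly decrease.

\medskip\noindent\emph{Step 2: leaving the peak.}
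For $w_*\in(-\gamma,0)$ and $Q_*>0$, the point
\[
v_1=v_2=w=w_*,\qquad Q=Q_*,\qquad L=L_*:=\frac{\rho(N+Q_*)}{G-w_*^2}
\]
has $u_1=u_2=0$ and is an equilibrium. At this point $X_i$ equals $X_*:=(N+Q_*)\phi(w_*)$, where $\phi(w)=\rho(2w+\sigma)/(G-w^2)$. The function $\phi$ increases on $(-\gamma,0]$, since its derivative has the sign of $p$. Moreover $\phi(0)<1$, since $G-\rho\sigma=\alpha\tilde\alpha-\rho^2$. So $C_*:=N-X_*$ satisfies
\begin{equation}\label{k}
C_*+Q_*\ \ge\ k:=N(1-\phi(0))>0 .
\end{equation}
We keep only the parameters $(w_*,Q_*)$ with $C_*\ge0$, that is $Q_*\le N(1/\phi(w_*)-1)$.

Write $u_i=-Lw(\xi_i+\zeta)$, where $\zeta=[\rho(N+Q)-L(G-w^2)]/(Lw)$. In the coordinates $(L,w,\xi_1,\xi_2,\zeta)$, and with $p_*=p(w_*)>0$, the linearization of \eqref{field} is
\[
L'=0,\quad w'=-p_*\zeta,\quad \xi_1'=p_*(\zeta-\xi_2),\quad \xi_2'=p_*(\zeta-\xi_1),\quad \zeta'=-2p_*\zeta .
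\]
Its eigenvalues are $p_*,0,0,-p_*,-2p_*$, and the eigenvector for $p_*$ is $(0,0,1,-1,0)$. By the strong unstable manifold theorem \cite{HPS}, a smooth invariant curve is tangent to this vector at the equilibrium, and locally it depends continuously on $(w_*,Q_*)$ in the $\mathcal C^1$ topology. We parametrize it by $r=v_1-v_2$. Up to terms $O(r^2)$,
\[
\xi_1=-\xi_2=\frac r2,\qquad u_1=-u_2=-\frac{L_*w_*r}2,\qquad r'=p_*r,\qquad \frac{dQ}{dr}=\frac{L_*^2w_*}{4\rho Q_*}\,r .
\]
Thus the half $r>0$ enters $\mathcal U$, locally uniformly in the parameters. The derivatives $dt_i/dr$ are bounded, so we may set $t_1=t_2=0$ at the equilibrium. Since $dL/dr$ and $dw/dr$ are $O(r)$, both $L$ and $w$ are Lipschitz functions of $Q$ near $Q_*$.

We follow this half as long as it stays in $\mathcal U\cap\{C_1>0\}$, and call it the \emph{arc}. If $C_*=0$, the arc is reduced to the equilibrium. We parametrize the arc by $c=X_1-X_*$, which runs from $0$ to some $c_e\le C_*$. Along it,
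\begin{equation}\label{inc}
\frac{dC_1}{dc}=-1,\qquad \frac{dy_1}{dc}=-v_1,\qquad \frac{dQ}{dc}=-\frac{u_1}{y_1}\in[-1,0],\qquad \frac{du_1}{dc}=-v_1+\rho\,\frac{u_1}{y_1}.
\end{equation}

\medskip\noindent\emph{Step 3: the end of the arc.}
As $x_2,y_2>0$, \eqref{id2} gives $X_2>\rho N/\gamma$. We also have $X_2<L\sigma$ and $N\ge X_*>L_*\Delta$. Together with \eqref{id1}, this gives
\begin{equation}\label{bounds}
L_0:=\frac{\rho N}{\gamma\sigma}\le L\le L_*\le\Lambda:=\frac N\Delta,\qquad
v_1\le w_*+\frac{X_1-X_2}{L_0}.
\end{equation}
The monotone quantities $L,Q,v_i,X_i$ are therefore bounded and have limits at the end of the arc. So does $w=X_1/L-v_1-\sigma$.

Let $C_*>0$. By \eqref{id1} and $dy_i/dX_i=-v_i$, the number $w$ is the mean over $[X_2,X_1]$ of the earlier values of $v_2$ and $v_1$. Hence $v_2<w<v_1$ still holds at the end, and $P$ stays bounded away from $0$. Since $dx_2/dX_2=x_2/P$, we also have $x_2>0$ at the end, that is $v_2>-\gamma$.

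We claim that
\begin{equation}\label{end}
\min(Q,u_1,C_1)=0\quad\text{at the end of the arc.}
\end{equation}
Suppose that the three limits are positive. By \eqref{real} and $v_2\le w_*<0$, an unbounded $t_2$ would force $y_2\to0$ and $Q\to0$. So $t_2$ is bounded, and $y_2>0$ at the end. Also $u_2<0$ at the end, because $\e^{\rho t_2}u_2$ decreases. The limit point then lies in $\mathcal U\cap\{C_1>0\}$, where the field does not vanish, and the arc could be continued. This proves \eqref{end}.

We shall also use the following fact:
\begin{equation}\label{obs}
\text{if $C_*>0$ and $v_1\le0$ along the arc, then $u_1>0$ at its end.}
\end{equation}
Indeed, in that case $y_1\ge\rho Q_*>\rho Q$ at the end.

\medskip\noindent\emph{Step 4: the end value of $(Q,u_1,C_1)$ is continuous in $(w_*,Q_*)$.}
The derivatives \eqref{inc} are bounded, uniformly in the parameters. By continuous dependence of the invariant curve and of the flow, $c_e$ is lower semicontinuous, and the state at a fixed $c<c_e$ is continuous in the parameters. It remains to show that $c_e$ is upper semicontinuous. This is clear if $C_*=0$. Otherwise, take $c$ just below $c_e$, and then nearby parameters. We check that the nearby arc extends only a little beyond $c$, according to the end values of the reference arc.
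\begin{itemize}
\item If $C_1=0$, the remaining length is at most $C_1(c)$, which is small.
\item If $Q=0$ and $u_1>0$, then $Q(c)$ is small and $dQ/dc$ stays close to $-1$.
\item If $u_1=0$, then $v_1$ ends at a positive value $2\nu$, by \eqref{obs}. On the nearby arc, $v_1\ge\nu$ beyond $c$ by monotonicity. If $y_1$ ends at $0$, the remaining length is at most $y_1(c)/\nu$, which is small. If $y_1$ ends at a positive value, then $u_1(c)$ and $u_1/y_1$ are small, and $du_1/dc\le-\nu/2$.
\end{itemize}
By \eqref{end}, these cases are exhaustive.

\medskip\noindent\emph{Step 5: three estimates.}

\smallskip\noindent
(a) \emph{There is $w_-\in(-\gamma,0)$ such that $u_1>0$ at the end whenever $w_*=w_-$ and $C_*>0$.}
Let $\delta=w_*+\gamma$ be small. Along the arc,
\[
\tilde P=X_2-L(v_2+\gamma)\ \ge\ P_0:=\rho N/\gamma-\Lambda\delta>0 .
\]
We have $d\tilde x_1/dc=v_1+\tilde\gamma=\tilde x_1/\tilde P$, and initially $\tilde x_1=L_*(\Delta+\delta)^2\le(\Delta+\delta)X_*$. Using $c\le N-X_*$ and $z\e^{-z}\le\e^{-1}$, we obtain
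\[
v_1+\tilde\gamma\ \le\ (\Delta+\delta)\,\frac{X_*}{P_0}\,\e^{(N-X_*)/P_0}\ \le\ (\Delta+\delta)\,\e^{N/P_0-1}.
\]
As $\delta\to0$, the last bound tends to $\Delta\e^{\alpha/\rho}$, which is less than $\tilde\gamma$ by \eqref{cond}. So $v_1<0$ for small $\delta$, and \eqref{obs} applies.

\smallskip\noindent
(b) \emph{There is $w_+\in(w_-,0)$ such that $Q$ and $C_1$ do not both vanish at the end when $w_*=w_+$.}
From $X_1\le L_*(2v_1+\sigma)$ and $X_*=L_*(2w_*+\sigma)$ we get
\[
v_1\ge-|w_*|+\frac{c}{2\Lambda}.
\]
Suppose that $Q$ and $C_1$ both end at $0$. Then $c_e=C_*\ge Q_*$ by \eqref{inc}. For $c\le Q_*/2$ we have $y_1\ge\rho Q\ge\rho Q_*/2$, so the integrating factor $\mu(c)=\exp(-\int_0^c\rho/y_1)$ lies in $[1/\e,1]$. By \eqref{inc},
\begin{align*}
0&\le(\mu u_1)(Q_*/2)=-\int_0^{Q_*/2}\mu v_1\,dc\le\frac{|w_*|Q_*}{2}-\frac{Q_*^2}{16\,\e\Lambda},\\
0&\le y_1(c_e)\le\rho Q_*+|w_*|N-\frac{C_*^2}{4\Lambda}.
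\end{align*}
Thus $Q_*\le8\e\Lambda|w_*|$ and $C_*^2\le4\Lambda(8\e\rho\Lambda+N)|w_*|$. For small $|w_*|$ this contradicts \eqref{k}.

\smallskip\noindent
(c) \emph{There is $q>0$ such that $u_1>0$ and $C_1>0$ at the end whenever $Q_*=q$ and $w_*\in[w_-,w_+]$.}
Take $q<k$, so that $C_*>0$. Put $\nu=|w_+|$ and $\bar c=2\rho q/\nu+2q$. Since $dy_2/dX_2\ge\nu$ and $y_2>0$, we have $X_*-X_2\le\rho q/\nu$. For small $q$, \eqref{bounds} then gives $v_1\le-\nu/2$ for $c\le\bar c$. On the part of the arc where $2\rho q/\nu\le c\le\bar c$, it follows that $y_1\ge2\rho q$ and $dQ/dc\le-1/2$. Hence $c_e\le\bar c$. At the end, $u_1>0$ by \eqref{obs}, and $C_1\ge k-q-\bar c>0$ for small $q$.

\medskip\noindent\emph{Step 6: shooting.}
Consider the curvilinear rectangle
\[
\mathcal D=\{(w_*,Q_*):\ w_-\le w_*\le w_+,\ \ q\le Q_*\le N(1/\phi(w_*)-1)\}.
\]
Let $j=\e^{2\pi\mathrm i/3}$, and let $F:\mathcal D\to\mathbb C$ be the end value of $Q+ju_1+j^2C_1$. It is continuous by Step 4. By \eqref{end}, $F$ determines the three end values, since the kernel of this real linear map is spanned by $(1,1,1)$.

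We go around $\partial\mathcal D$. On the top side $C_*=0$, so $F=Q_*$ has argument $0$. Down the left side and along the bottom, $u_1>0$ by (a) and (c), so $F\ne0$ and its argument stays in $(0,4\pi/3)$. At the bottom right corner the argument lies in $(2\pi/3,4\pi/3)$, by (c). Up the right side, $F$ avoids the closed ray $j\,[0,\infty)$, by (b). The argument therefore stays in $(2\pi/3,8\pi/3)$ and arrives at $2\pi$.

So $F(\partial\mathcal D)$ winds once around $0$, and $F(\mathcal D)$ contains a neighbourhood of $0$. For every small $\eta>0$, some arc thus has $F=j\eta$, which means that it ends with
\[
Q=0,\qquad C_1=0,\qquad y_1=\eta .
\]

\medskip\noindent\emph{Step 7: the two epidemics.}
On this arc $y_1$ is bounded away from $0$, so $t_1$ has a finite limit $-t_*$. Since $dQ/dt_2\ge-\rho Q$ and $Q\to0$, we have $t_2\to\infty$. Define $(C,y,v,Q)$ at time $t_*+t_i$ as $(C_i,y_i,v_i,Q)$. The two pieces agree at $t_*$. By \eqref{real}, they satisfy on $[0,\infty)$
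\[
\dot C=y,\quad \dot y=vy,\quad \dot Q=y-\rho Q,\qquad C(0)=Q(0)=0,\quad y(0)=\eta .
\]
As $Q$ is strictly monotone along the arc, $P$ and $\tilde P$ are functions of $Q\in[0,Q_*]$. They are positive by Step 3. The relations \eqref{id2} are exactly \eqref{basic} for $\alpha$ and for $\tilde\alpha$, with $x,\tilde x>0$.

We check that $P$ and $\tilde P$ are Lipschitz. They are smooth on $(0,Q_*)$, and Step 2 covers a neighbourhood of $Q_*$. Near $Q=0$, the quantities $|dX_i/dQ|=y_i/|u_i|$ are bounded. This is clear for $i=1$. For $i=2$, the ratio $z=y_2/Q$ satisfies $dz/dt_2=z(v_2+\rho-z)$, so $\limsup z\le\max(0,\rho+w_*)<\rho$. Hence $X_i$ and $y_i$ are Lipschitz in $Q$ near $0$. By \eqref{id1}, so are $w$ and $L$, because $X_1-X_2$ and $p(w)$ have positive limits. The responses $b=\alpha/P$ and $\tilde b=\tilde\alpha/\tilde P$ therefore give two epidemics with record $(y,Q)$.

Finally, $\Pi=\alpha\tilde\alpha$ for every pair. We have $|v_\infty|\le\gamma$, and $C_\infty\ge C_*\ge k/2$ by \eqref{k} and $Q_*\le C_*$. So \eqref{limit} gives $v_0\to\alpha\tilde\alpha/\rho-\rho>0$ as $\eta\to0$. Since $\Ro=(1+v_0/\gamma)/(1-\varepsilon/N)$, and similarly for $\tilde{\mathcal R}_0$, we obtain the stated limits. Both exceed $1$, so Assumption \ref{a1} holds for small $\eta$.
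\end{proof}

\section{Conclusion}

When transmission responds to the quarantine size in an unknown way, the rise of the quarantine does not determine the number of undetected cases. The comparison of its rise with its fall does, up to one alternative. A second rise always excludes this alternative. For known $N$, so does a long enough record under Assumption \ref{a1} and the prior bound $\alpha\le\rho$, and this bound is sharp.

These results concern exact data and a response to the current value of $Q$. We have not shown that the second inequality in \eqref{cond} is necessary, nor that the twin responses can be chosen monotone. Measurement noise and responses with an unknown delay remain to be studied.

\end{document}
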